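# Convergence of the Generalized Accelerated Overrelaxation Method for the Linear Complementarity Problem Beyond the Majorizer Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Generalized Accelerated Overrelaxation (GAOR) method for the Linear Complementarity Problem with an $H_+$-matrix. A new convergence criterion is proved, which contains both the intervals of Hadjidimos and Tzoumas and the condition that the majorizer have spectral radius less than one. It gives explicit, nonempty intervals for the relaxation parameters for every real acceleration parameter $\alpha$. We then consider a scalar relaxation parameter $\omega$ and the class of all matrices whose normalized lower and upper absolute row sums are at most $l>0$ and $u>0$, where $l+u<1$. For this class a necessary and sufficient condition for convergence is found in closed form, provided that $\omega\le 3/2$, or $u\ge 1/3$, or $|2\alpha-1|\ge 1/\sqrt5$. Orbits of period three show that the constant $3/2$ cannot be increased.

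**Keywords** linear complementarity problem · $H_+$-matrices · strictly diagonally dominant (SDD) matrices · projected methods · generalized accelerated overrelaxation · Zames–Falb multipliers

**AMS Classification** Primary 65F10; Secondary 90C33

## 1 Introduction

The Linear Complementarity Problem (LCP) arises in quadratic programming, in free boundary problems and in equilibrium models (see, e.g., [1], [2]). For large sparse problems, projected relaxation methods are among the standard solvers.

Cryer [3] and Mangasarian [4] analyzed such methods for symmetric matrices. For nonsymmetric matrices, Ahn [5] compared the iteration with a linear one governed by a nonnegative matrix $G$, the "*majorizer*", and obtained the sufficient condition $\rho(G)<1$. Li and Dai [7] studied the "*Generalized AOR*" (GAOR) method, a projected version of the AOR method [6] with relaxation parameters $\omega_i$ and an acceleration parameter $\alpha\in[0,1]$. Saberi Najafi and Edalatpanah [8] admitted some values of $\alpha$ outside $[0,1]$.

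The work closest to the present one is that of Hadjidimos and Tzoumas [9]. Let $l_i$ and $u_i$ be the lower and upper absolute row sums of the normalized matrix. Theorems 4.1 and 4.2 of [9] give convergence when, for all $i$,

$$(|\alpha|+|1-\alpha|)\,l_i+u_i<1\quad\text{and}\quad 0<\omega_i<\frac{2}{1+(|\alpha|+|1-\alpha|)\,l_i+u_i}. \tag{1}$$

The same authors later allowed $\alpha$ to depend on the row, in the "*Matrix Analogue of the AOR*" (MAAOR) method [10]; see [11] for a recent survey. To our knowledge, the published convergence conditions for these methods with a general $H_+$-matrix all rest on $\rho(G)<1$.

More is known for linear systems. Cvetković and Herceg [12] gave general sufficient regions for the AOR method, and Neumaier and Varga [13] found the exact region of the symmetric SOR method on a class of $H$-matrices. Their eigenvalue arguments do not give global convergence of a projected iteration.

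We use tools from control theory instead. The two summation inequalities in the proof of Lemma 3.1 are those of O'Shea and Younis [14] and Zames and Falb [15], and the continuation argument follows Megretski and Rantzer [16]. Such tools were applied to optimization algorithms in [17], and to projected first-order algorithms in [18]. The relation between limitations of Zames–Falb multipliers and periodic orbits, which motivates Section 4.3, is studied in [19], [20]. Our contribution is a multiplier matched to the relaxation step, a row-by-row estimate based on it, and the following results.

i) A family of convergence criteria, indexed by $\omega_0\in\,]0,3/2]$, is proved (Theorem 3.1). The member $\omega_0=1$ already contains (1) and, after diagonal scaling, the condition $\rho(G)<1$.

ii) For SDD matrices the restriction on $\alpha$ in (1) is removed. For $0<\alpha<1$ the interval for $\omega_i$ is strictly enlarged in every row with $l_i>0$ (Theorem 4.1).

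iii) On the class $l_i\le l$, $u_i\le u$, where $l,u>0$ and $l+u<1$, the method with scalar $\omega>0$ always converges if and only if $\omega$ does not exceed an explicit number $\omega^*(l,u,\alpha)$. This is proved when $\omega\le3/2$, or $u\ge1/3$, or $|2\alpha-1|\ge1/\sqrt5$ (Theorem 4.2). It becomes false if $3/2$ is replaced by a larger number (Theorem 4.3).

iv) On the same class, Gauss–Seidel is the unique scalar choice of parameters with the smallest worst-case convergence factor (Theorem 4.4). In [9] it is shown to be "best" for a norm of the majorizer; here the comparison concerns the actual errors.

The paper is organized as follows. Section 2 describes the method and Section 3 proves the criterion. Section 4 derives the intervals, the exact region and the best parameters. Section 5 contains two examples, and Section 6 states what remains open.

## 2 Description of the GAOR Method

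Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP asks for $z^*$ such that

$$z^*\ge0,\qquad r^*=Az^*+q\ge0,\qquad (r^*)^Tz^*=0 .$$

We assume that $A$ is an $H_+$-matrix. Equivalently, its diagonal part $D$ is positive and $E^{-1}D^{-1}AE$ is SDD for some positive diagonal matrix $E$. The LCP then has a unique solution for every $q$ [1], [2].

Replacing $(A,q,z)$ by $(E^{-1}D^{-1}AE,\ E^{-1}D^{-1}q,\ E^{-1}z)$, for any positive diagonal $E$, gives an equivalent LCP and only rescales the GAOR iterates. We therefore write

$$A=I-L-U,\qquad l_i=\sum_{j<i}|l_{ij}|,\qquad u_i=\sum_{j>i}|u_{ij}|,$$

where $L=(l_{ij})$ and $U=(u_{ij})$ are strictly lower and strictly upper triangular. Every criterion below may be applied after any such scaling.

Let $\omega_i>0$, $\alpha_i\in\mathbb R$ and $x_+=\max\{x,0\}$. For $k\ge1$ and $i=1,\dots,n$, the method computes

$$
\begin{aligned}
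p_i^{(k)}&=(1-\omega_i)z_i^{(k-1)}+\omega_i\Big[\sum_{j<i}l_{ij}\big(\alpha_iz_j^{(k)}+(1-\alpha_i)z_j^{(k-1)}\big)+\sum_{j>i}u_{ij}z_j^{(k-1)}-q_i\Big],\\
z_i^{(k)}&=\big(p_i^{(k)}\big)_+ .
\end{aligned}\tag{2}
$$

Put $\Omega=\operatorname{diag}(\omega_i)$ and $R=\operatorname{diag}(\alpha_i\omega_i)$. Scheme (2) is the MAAOR method, and it is the GAOR method when all $\alpha_i=\alpha$. We say that it *converges globally* if, for every $q$, there are $C$ and $\gamma<1$ such that $\|z^{(k)}-z^*\|\le C\gamma^k\|z^{(0)}-z^*\|$ for all $k$ and all $z^{(0)}\in\mathbb R^n$.

Throughout, we use the notation

$$a_i=|2\alpha_i-1|,\qquad v_i=\frac2{\omega_i}-1,\qquad Q_s(c)=1-s+cs .$$

The numbers $a$, $v$, $v_0$ are defined in the same way from $\alpha$, $\omega$, $\omega_0$. Since $|\alpha|+|1-\alpha|=\max\{1,a\}$, conditions (1), with $\alpha_i$ in place of $\alpha$, read

$$l_i\max\{1,a_i\}+u_i<\min\{1,v_i\}\qquad\text{for all } i. \tag{3}$$

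The majorizer of (2) is

$$G=(I-|R||L|)^{-1}\big(|I-\Omega|+|\Omega-R||L|+\Omega|U|\big).$$

**Remark 2.1** If $\rho(G)<1$, then (3) holds after a scaling. Indeed, let $\mathbf 1$ be the vector of ones. The vector $x=(I-G)^{-1}(I-|R||L|)^{-1}\mathbf 1$ is positive and satisfies

$$\big(I-|I-\Omega|-(|R|+|\Omega-R|)|L|-\Omega|U|\big)x=\mathbf 1 .$$

Dividing row $i$ by $\omega_ix_i$ gives (3) for $E=\operatorname{diag}(x)$.

## 3 Main Convergence Theory

We treat the whole history of each error component as one element of the real space $\ell_2=\ell_2(\mathbb Z)$. Let $S$ be the shift $(Sx)^{(k)}=x^{(k-1)}$, and put

$$F_i=\frac1{\omega_i}\big(I+(\omega_i-1)S\big)\quad(0\le i\le n),\qquad W_i=\alpha_iI+(1-\alpha_i)S\quad(1\le i\le n).$$

Here $\omega_0$ is an auxiliary parameter that does not occur in (2). Under the Fourier transform $\hat x(\theta)=\sum_kx^{(k)}e^{-\mathrm ik\theta}$, these operators become multiplication by

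$$\hat F_i=e^{-\mathrm i\theta/2}\big(\cos\tfrac\theta2+\mathrm i\,v_i\sin\tfrac\theta2\big),\qquad \hat W_i=e^{-\mathrm i\theta/2}\big(\cos\tfrac\theta2+\mathrm i\,(2\alpha_i-1)\sin\tfrac\theta2\big).$$

Hence, with $s=\sin^2(\theta/2)$,

$$|\hat F_i|^2=Q_s(v_i^2),\qquad \operatorname{Re}\big(\hat F_i\overline{\hat F_0}\big)=Q_s(v_0v_i),\qquad |\hat W_i|^2=Q_s(a_i^2). \tag{4}$$

Our convergence condition is

$$\Big(l_i\sqrt{Q_s(a_i^2)}+u_i\Big)\sqrt{Q_s(v_0^2)}<Q_s(v_0v_i)\qquad\text{for all } s\in[0,1],\ i=1,\dots,n. \tag{5}$$

Two lemmas are needed. The first controls the projection and is the source of the constant $3/2$.

**Lemma 3.1** Let $0<\omega_0<3/2$, $b=\omega_0-1$ and $P=I-b_+(S+S^{-1})$. Let $z^*,r^*$ and $z^{(k)},r^{(k)}$, $k\in\mathbb Z$, be nonnegative numbers with $z^*r^*=z^{(k)}r^{(k)}=0$. If the sequences $e=(z^{(k)}-z^*)$ and $g=(r^{(k)}-r^*)$ belong to $\ell_2$, then $\langle g,PF_0e\rangle\le0$.

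*Proof* Since $g^{(k)}e^{(k)}=-r^{(k)}z^*-r^*z^{(k)}\le0$, we have $\langle g,e\rangle\le0$. For every integer $j$,

$$g^{(k)}\big(e^{(k)}-e^{(k-j)}\big)=-r^{(k)}z^{(k-j)}-r^*\big(e^{(k)}-e^{(k-j)}\big).$$

The first term on the right is nonpositive. The sum of the second over $|k|\le K$ telescopes and tends to $0$ as $K\to\infty$. Thus $\langle g,(I-S^j)e\rangle\le0$.

It remains to write $\omega_0PF_0=P(I+bS)$ as a nonnegative combination of $I$ and of operators $I-S^j$. If $-1<b\le0$, it equals $(1+b)I+|b|(I-S)$. If $0<b<1/2$, then

$$P(I+bS)=(1-b^2)I-bS^{-1}-b^2S^2=(1-2b)(1+b)I+b(I-S^{-1})+b^2(I-S^2).\qquad\square$$

**Lemma 3.2** Let (5) hold with $0<\omega_0<3/2$, and let $P$ be as in Lemma 3.1. There is a constant $C_1$ with the following property. If $\tau\in[0,1]$ and $e_i,g_i,f_i\in\ell_2$ satisfy, for all $i$,

$$F_ie_i=\tau\Big(\sum_{j<i}l_{ij}W_ie_j+\sum_{j>i}u_{ij}Se_j\Big)+g_i+f_i,\qquad \langle g_i,PF_0e_i\rangle\le0, \tag{6}$$

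then $\max_i\|e_i\|\le C_1\max_i\|f_i\|$.

*Proof* The symbol $\hat P=1-2b_+\cos\theta$ is positive. So $\langle x,y\rangle_P=\langle x,Py\rangle$ is an inner product whose norm is equivalent to that of $\ell_2$. By (4), $F_0$ has a bounded inverse. It is therefore enough to bound $H=\max_j\|x_j\|_P$, where $x_j=F_0e_j$.

Assume $H>0$, and fix $i$ with $\|x_i\|_P=H$. Then $d\mu=|\hat x_i|^2\hat P\,d\theta/(2\pi H^2)$ is a probability measure on $[-\pi,\pi]$. Set

$$X=\int\frac{1-s}{Q_s(v_0^2)}\,d\mu,\qquad Y=\int\frac{s}{Q_s(v_0^2)}\,d\mu,\qquad t=\frac{Y}{X+Y}\in[0,1].$$

Since $X+v_0^2Y=1$, for every real $c$ we have

$$\int\frac{Q_s(c)}{Q_s(v_0^2)}\,d\mu=X+cY=\frac{Q_t(c)}{Q_t(v_0^2)}. \tag{7}$$

Substitute $\hat e_j=\hat x_j/\hat F_0$. Parseval's identity, the Cauchy–Schwarz inequality, (4) and (7) give, for all $j$,

$$
\langle F_ie_i,x_i\rangle_P=H^2\frac{Q_t(v_0v_i)}{Q_t(v_0^2)},\qquad
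|\langle W_ie_j,x_i\rangle_P|\le H^2\sqrt{\frac{Q_t(a_i^2)}{Q_t(v_0^2)}},\qquad
|\langle Se_j,x_i\rangle_P|\le \frac{H^2}{\sqrt{Q_t(v_0^2)}} .
$$

In the two inequalities, the factors $\hat W_i/\hat F_0$ and $e^{-\mathrm i\theta}/\hat F_0$ are grouped with $\hat x_i$, and $\|x_j\|_P\le H$ is used. This is why one value of $t$ serves for all $j$.

Now take the $P$-inner product of the equation in (6) with $x_i$. As $\langle g_i,x_i\rangle_P\le0$, we get

$$H^2\,\frac{Q_t(v_0v_i)-\big(l_i\sqrt{Q_t(a_i^2)}+u_i\big)\sqrt{Q_t(v_0^2)}}{Q_t(v_0^2)}\le H\|f_i\|_P .$$

By (5) and compactness, the fraction is at least some $\delta>0$ that is independent of $i$ and $t$. Hence $H\le\|f_i\|_P/\delta$. $\square$

**Theorem 3.1** Let $\omega_i>0$ and $\alpha_i\in\mathbb R$. If (5) holds for some $\omega_0\in\,]0,3/2]$, then scheme (2) converges globally.

*Proof* Condition (5) persists under small changes of $\omega_0$, so we may assume $\omega_0<3/2$. At $s=1$ it gives $v_i>0$, that is, $0<\omega_i<2$.

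For $\tau\in[0,1]$, let $A_\tau=I-\tau(L+U)$ and $q_\tau=r^*-A_\tau z^*$. These problems all have the solution $z^*$ and the residual $r^*$. Let $T_\tau$ denote one sweep of (2) for $(A_\tau,q_\tau)$, and put $p^*=z^*-\Omega r^*$, so that $z^*=p^*_+$. With $d=z-z^*$ and $d'=T_\tau z-z^*$, we have

$$d'=\Big(p^*+(I-\Omega)d+\tau\big(RLd'+(\Omega-R)Ld+\Omega Ud\big)\Big)_+-p^*_+ .$$

The function $x\mapsto x_+$ is nonexpansive and $L$ is strictly lower triangular. Induction on the component index therefore gives a constant $K\ge1$ such that, in the Euclidean norm and for all $\tau,\tau'\in[0,1]$,

$$\|T_\tau z-T_\tau z'\|\le K\|z-z'\|,\qquad \|T_\tau z-T_{\tau'}z\|\le K|\tau-\tau'|\,\|z-z^*\| .$$

Induction on $k$ then yields

$$\|T_\tau^kz-T_{\tau'}^kz\|\le kK^k|\tau-\tau'|\,\|z-z^*\|. \tag{8}$$

Call $\tau$ *admissible* if the errors $T_\tau^kz-z^*$ are square summable for every $z$. The value $\tau=0$ is admissible, because $\max_i|1-\omega_i|<1$.

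Let $\tau$ be admissible and $z^{(k)}=T_\tau^kz$. For $k\ge1$ put $r^{(k)}=\Omega^{-1}(z^{(k)}-p^{(k)})$. Then $r^{(k)}\ge0$ and $r_i^{(k)}z_i^{(k)}=0$. Define

$$e_i^{(k)}=z_i^{(k)}-z_i^*,\quad g_i^{(k)}=r_i^{(k)}-r_i^*\quad(k\ge1),\qquad e_i^{(k)}=g_i^{(k)}=0\quad(k\le0).$$

By (2), the equation in (6) holds with a sequence $f_i$ supported at $k=1$. Its only entry collects the terms containing $z-z^*$, so it is at most a constant multiple of $\|z-z^*\|$, uniformly in $\tau$. Since all $e_j$ are in $\ell_2$, the equation shows that $g_i\in\ell_2$. Lemma 3.1, with the pair $(z_i^*,r_i^*)$ used for $k\le0$, gives the inequality in (6). By Lemma 3.2,

$$\sum_{k\ge1}\|T_\tau^kz-z^*\|^2\le C_2\|z-z^*\|^2, \tag{9}$$

where $C_2$ depends neither on $z$ nor on the admissible $\tau$.

Fix a positive integer $m\ge16C_2$. By (9), for each $z$ there is $k\in\{1,\dots,m\}$ with $\|T_\tau^kz-z^*\|\le\frac14\|z-z^*\|$. If $|\tau'-\tau|\le1/(4mK^m)$, then (8) gives $\|T_{\tau'}^kz-z^*\|\le\frac12\|z-z^*\|$ for this $k$. Repeating the argument from the new point, we obtain

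$$\|T_{\tau'}^kz-z^*\|\le K^m2^{-\lfloor k/m\rfloor}\|z-z^*\|\qquad\text{for all } k \text{ and } z. \tag{10}$$

In particular, $\tau'$ is admissible. The step $1/(4mK^m)$ is independent of $\tau$, so finitely many steps prove (10) for $\tau'=1$. $\square$

**Remark 3.1** For $\omega_0=1$, condition (5) is $l_i\sqrt{Q_s(a_i^2)}+u_i<Q_s(v_i)$. Condition (3) asks that the maximum of the left side be less than the minimum of the right side, which is a stronger requirement. By Remark 2.1, Theorem 3.1 thus covers every case in which $\rho(G)<1$.

**Remark 3.2** If the projection is omitted from (2), we get the linear iteration for $Az+q=0$. Then $g_i=0$ and Lemma 3.1 is not needed. The proof works with $P=I$ and any $\omega_0\in\,]0,2[$.

## 4 Determination of the Convergence Regions

### 4.1 Intervals for Every Real $\alpha$

Let $l,u\ge0$, $l+u<1$, $a\ge0$ and $\kappa=a^2-1$. Define

$$
V_1(l,u,a)=\begin{cases}la+u,& l(1+a^2)\le2a(1-u),\\[1mm]
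1+\frac\kappa2(1-u)-\frac{|\kappa|}2\sqrt{(1-u)^2-l^2},&\text{otherwise,}\end{cases}
$$

$$
V(l,u,a)=\begin{cases}la+u,& lu(1+a^2)\le a(1-l^2-u^2),\\[1mm]
\Big(1+\frac\kappa2(1+l^2-u^2)-\frac{|\kappa|}2\sqrt{(1-l^2-u^2)^2-4l^2u^2}\Big)^{1/2},&\text{otherwise,}\end{cases}
$$

and

$$\omega^*(l,u,\alpha)=\frac{2}{1+V(l,u,|2\alpha-1|)} .$$

**Lemma 4.1** For $v>0$,

$$l\sqrt{Q_s(a^2)}+u\le Q_s(v)\ \ \forall s\in[0,1]\iff v\ge V_1(l,u,a), \tag{11}$$

$$l\sqrt{Q_s(a^2)}+u\le \sqrt{Q_s(v^2)}\ \ \forall s\in[0,1]\iff v\ge V(l,u,a). \tag{12}$$

Both equivalences also hold with strict inequalities. Moreover, $V_1\ge la+u$ and $V\ge la+u$.

*Proof* For $0\le c<h$, let $\Psi(c,h)$ be the maximum of $c\sqrt{x^2+\kappa x}-hx$ over $x\ge1$. This function of $x$ is concave and tends to $-\infty$. Its right derivative at $1$ is nonpositive exactly when $c(1+a^2)\le2ah$, and then $\Psi=ca-h$. Otherwise the maximum is at the stationary point, where $x+\kappa/2=|\kappa|h/(2\sqrt{h^2-c^2})$, and

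$$\Psi=\tfrac12\big(h\kappa-|\kappa|\sqrt{h^2-c^2}\big).$$

At $s=0$ the inequalities on the left of (11) and (12) hold strictly. For $s>0$ put $x=1/s$. Multiplying the inequality in (11) by $x$ shows that it holds for all $s$ exactly when $v\ge1+\Psi(l,1-u)=V_1$. Squaring the inequality in (12) and multiplying by $x$ gives, in the same way,

$$v^2\ge1+l^2\kappa+\Psi(2lu,\,1-l^2-u^2)=V^2 .$$

The maxima are attained, which gives the strict versions. The last assertion follows by taking $x=1$. $\square$

**Theorem 4.1** Let $l_i+u_i<1$ and $\omega_i>0$ for all $i$, and let the $\alpha_i$ be arbitrary real numbers. Scheme (2) converges globally under either of the following conditions:

a) $\displaystyle\omega_i<\frac{2}{1+V_1(l_i,u_i,a_i)}$ for all $i$;

b) the number $\bar\omega=\max_j\omega_j$ satisfies $\bar\omega\le3/2$ and $\bar\omega<\omega^*(l_i,u_i,\alpha_i)$ for all $i$.

*Proof* In case a), (11) gives (5) with $\omega_0=1$. In case b), take $\omega_0=\bar\omega$. Then $v_i\ge v_0>0$, so $Q_s(v_0v_i)\ge Q_s(v_0^2)$, and (12) gives (5). In both cases Theorem 3.1 applies. $\square$

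**Remark 4.1** The intervals in a) compare with those in (1) as follows.

- If $0<\alpha<1$ and $l_i>0$, then $\kappa<0$, and the definition of $\Psi$ gives $V_1<l_i+u_i$. The new interval is strictly longer.
- If $\alpha\notin\,]0,1[$ satisfies the first inequality of (1), then $V_1=l_ia+u_i$ and the intervals coincide.
- For all remaining $\alpha$, (1) gives no interval, whereas a) gives a nonempty one.

### 4.2 The Exact Region for Given Row Sum Bounds

From now on $\alpha_i=\alpha$ for all $i$. For $l,u>0$ with $l+u<1$, let $\mathcal C(l,u)$ be the class of all real matrices $I-L-U$, of any order, with $l_i\le l$ and $u_i\le u$ for all $i$. We first construct slowly converging and nonconverging sequences in this class.

**Lemma 4.2** Let $\Omega=\omega I$. Suppose that $\lambda\in\mathbb C$ and $w=\alpha\lambda+1-\alpha$ satisfy $0<|\lambda|\le1$, $w\ne0$ and

$$0<|\lambda-1+\omega|<\omega\,(l|w|+u). \tag{13}$$

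Then there are $A\in\mathcal C(l,u)$, $q$ and $z^{(0)}>0$ for which $\limsup_k|\lambda|^{-k}\|z^{(k)}-z^*\|>0$.

*Proof* Put $\gamma=|\lambda-1+\omega|/\omega$. Choose $m\ge3$ such that $c=\cos(\pi/m)$ satisfies $\gamma<c(l|w|+u)$. Next choose positive rationals $X<cl|w|$ and $Y<cu$ with $X+Y>\gamma$, and positive integers $n_1,n_2$ with $X/Y=n_1/n_2$.

Let $J$ be the matrix of order $N-1$ with ones on the first subdiagonal and zeros elsewhere, and let $B=XJ^{n_2}+Y(J^T)^{n_1}$. The numbers $t_j=j(N-j)$ are at least $N-1$ for $0<j<N$, and are nonpositive for all other integers $j$. Hence the vector $t=(t_1,\dots,t_{N-1})^T$ satisfies

$$(Bt)_j\ge Xt_{j-n_2}+Yt_{j+n_1}=(X+Y)(t_j-n_1n_2)\ge(X+Y)\Big(1-\frac{n_1n_2}{N-1}\Big)t_j .$$

So $\rho(B)>\gamma$ for large $N$. Fix such an $N$, let $x$ be a Perron vector of $B$, and put $\vartheta=\gamma/\rho(B)<1$.

Let $\Pi$ be the cyclic shift matrix of order $m$, and let $h$ be an eigenvector of $\Pi$ for $e^{2\pi\mathrm i/m}$. Every complex number of modulus $c$ is a convex combination of the $m$th roots of unity. Therefore, for each $\xi$ with $|\xi|=1$, some nonnegative combination $C_\xi$ of powers of $\Pi$ has row sums $1/c$ and satisfies $C_\xi h=\xi h$. With $\xi=(\lambda-1+\omega)/|\lambda-1+\omega|$, define

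$$L=\frac{\vartheta X}{|w|}\,J^{n_2}\otimes C_{\xi|w|/w},\qquad U=\vartheta Y\,(J^T)^{n_1}\otimes C_\xi,\qquad y=x\otimes h .$$

Then $A=I-L-U\in\mathcal C(l,u)$ and

$$\omega(wL+U)y=\omega\gamma\xi y=(\lambda-1+\omega)y. \tag{14}$$

Scale $y$ so that one of its entries is $1$. Choose $z^*$ with all entries larger than $\|y\|_\infty$, and set $q=-Az^*$. The vectors $z^{(k)}=z^*+\operatorname{Re}(\lambda^ky)$ are positive, so by (14) they satisfy (2). One error component equals $|\lambda|^k\cos(k\arg\lambda)$, and $\cos(k\arg\lambda)$ does not tend to $0$. $\square$

**Theorem 4.2** Let $l,u>0$, $l+u<1$, $\alpha\in\mathbb R$ and $\omega>0$.

a) If $\omega>\omega^*(l,u,\alpha)$, then the GAOR method with $\Omega=\omega I$ fails to converge to the solution for some $A\in\mathcal C(l,u)$, some $q$ and some $z^{(0)}\ge0$.

b) Let $\omega\le\omega^*(l,u,\alpha)$, and suppose that

$$\omega\le\tfrac32\qquad\text{or}\qquad u\ge\tfrac13\qquad\text{or}\qquad|2\alpha-1|\ge\tfrac1{\sqrt5}. \tag{15}$$

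Then the GAOR method converges globally for every $A\in\mathcal C(l,u)$ and every $\Omega$ with $0<\omega_i\le\omega$.

*Proof* a) If $\omega\ge2$, take $A=(1)$, $q=-1$ and $z^{(0)}=0$. The iterates alternate between $0$ and $\omega$.

If $\omega<2$, then $0<v<V$. By (12) and (4), some $\lambda$ on the unit circle satisfies (13). Moving $\lambda$ slightly along the circle, we may assume $w\neq0$, and Lemma 4.2 applies.

b) We have $v\ge V\ge la+u>0$. We claim that, for a suitable $\omega_0\in\,]0,3/2]$,

$$l\sqrt{Q_s(a^2)}+u\le Y(s):=\frac{Q_s(v_0v)}{\sqrt{Q_s(v_0^2)}}\qquad\text{for all } s\in[0,1]. \tag{16}$$

If $\omega\le3/2$, take $\omega_0=\omega$ and use (12). If $\omega>3/2$, then $la+u\le v<1/3$. Thus $u<1/3$, and (15) forces $a^2\ge1/5$. Consequently,

$$l(1+a^2)\le6la^2\le2a(1-3u)\le2a(1-u).$$

Hence $V_1=la+u\le v$, and (11) gives (16) with $\omega_0=1$.

It remains to make (16) strict by a scaling. Let $A\in\mathcal C(l,u)$ have order $n$. Choose $K>1$ with $uK>\max_sY(s)$, and put $\varepsilon_i=K^{i-n-1}$ and $E=\operatorname{diag}(1-\varepsilon_i)$. The row sums of $E^{-1}AE$ satisfy

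$$l_i'\le\frac l{1-\varepsilon_i},\qquad u_i'\le\frac{u(1-K\varepsilon_i)}{1-\varepsilon_i},$$

where for $i=n$ both sides of the second inequality vanish. Therefore

$$l_i'\sqrt{Q_s(a^2)}+u_i'\le\frac{Y(s)-uK\varepsilon_i}{1-\varepsilon_i}<Y(s).$$

Since $v_i\ge v$, the scaled problem satisfies (5), and Theorem 3.1 applies. $\square$

**Remark 4.2** By Remark 3.2, the proof of b) with $\omega_0=\omega$ shows that the *linear* iteration converges on all of $\mathcal C(l,u)$ whenever $0<\omega\le\omega^*$, with no need for (15). The next subsection shows that the projected iteration behaves differently.

### 4.3 Sharpness of the Constant $3/2$

**Theorem 4.3** Let $3/2<\omega<2$, $\alpha=1-1/\omega$ and $\varphi=\arctan\big((2\omega-3)/\sqrt3\big)$. Assume that $\pi/(6\varphi)$ is not an integer. Then there are $l,u>0$, with $l+u<1$ and $\omega\le\omega^*(l,u,\alpha)$, such that the GAOR method with $\Omega=\omega I$ has a nonconstant orbit of period three for some $A\in\mathcal C(l,u)$ and some $q$.

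The excluded values of $\omega$ form a sequence decreasing to $3/2$. So the number $3/2$ in (15) cannot be replaced by a larger one.

*Proof* Let $m=\lfloor\pi/(6\varphi)\rfloor$ and $\psi=(2m+1)\varphi-\pi/3$. By assumption, $|\psi|<\varphi<\pi/6$. Choose $l\in\,]0,1[$ so close to $1$ that

$$\Gamma:=l^{m+1}\frac{\cos\psi}{\cos\varphi}>1,$$

and put $u=(1-l)v$. Here $a=v\in\,]0,1[$, so $l+u<1$ and $\sqrt{Q_s(v^2)}\ge v$. By (12), $\omega\le\omega^*(l,u,\alpha)$.

The only nonzero entries of $L$ and $U$ will be $l_{i,i-1}=\pm l$, for $i\ge2$, and $u_{1n}\in\,]0,u]$. Put $b=\omega-1$, $q_1=0$, $c_i=-\omega q_i$ and $y_i^{(k)}=bz_i^{(k+1)}+z_i^{(k)}$. Scheme (2) becomes

$$z_1^{(k+1)}=\big(-bz_1^{(k)}+\omega u_{1n}z_n^{(k)}\big)_+,\qquad z_i^{(k+1)}=\big(-bz_i^{(k)}\pm l\,y_{i-1}^{(k)}+c_i\big)_+\quad(i\ge2). \tag{17}$$

The signs and the constants $c_i$ are at our disposal.

Let $\zeta=e^{2\pi\mathrm i/3}$. Every real sequence of period three is a constant plus $\operatorname{Re}(Z\zeta^k)$ for a unique $Z\in\mathbb C$, which we call its *amplitude*. A *pulse* of height $H>0$ at $j$ is the sequence equal to $H$ for $k\equiv j\pmod3$ and to $0$ otherwise. Its amplitude is $\frac23H\zeta^{-j}$. Since $b=\frac12+\frac{\sqrt3}2\tan\varphi$, we have

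$$\zeta+b=\beta\,\mathrm ie^{-\mathrm i\varphi},\qquad b\zeta+1=-\zeta\beta\,\mathrm ie^{\mathrm i\varphi},\qquad\text{where }\beta=\frac{\sqrt3}{2\cos\varphi}. \tag{18}$$

We use three ways of passing from a sequence $z_{i-1}$ of period three to a sequence $z_i$ of period three that satisfies (17).

i) *Linear step.* Let $z_{i-1}$ have amplitude $Z$, and choose the sign $+$. Take for $z_i$ any positive sequence with amplitude

$$l\,\frac{b\zeta+1}{\zeta+b}\,Z=-\zeta\, le^{2\mathrm i\varphi}Z .$$

Then $z_i^{(k+1)}+bz_i^{(k)}-ly_{i-1}^{(k)}$ is constant, and we let $c_i$ be this constant.

ii) *Clipping step.* Suppose that the amplitude of $y_{i-1}$ is $M\mathrm ie^{\mathrm i\psi}$, with $M>0$, times a sixth root of unity. The sixth roots of unity are the numbers $\pm\zeta^{-j}$. So the sign in (17) and an integer $j$ can be chosen such that $x^{(k)}=\pm ly_{i-1}^{(k+j)}$ has amplitude $lM\mathrm ie^{\mathrm i\psi}$. Then

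$$H:=x^{(2)}-x^{(1)}=\sqrt3\,lM\cos\psi>0,\qquad x^{(0)}-x^{(1)}=\Big(\frac12-\frac{\sqrt3}2\tan\psi\Big)H\le bH .$$

With $c_i=-x^{(1)}$, the pulse of height $H$ at $j$ satisfies (17).

iii) *Delay step.* Let $z_{i-1}$ be a pulse of height $H$ at $j$. At $k=j,j+1,j+2$ the sequence $y_{i-1}$ takes the values $H,0,bH$. With the sign $+$ and $c_i=-lbH$, the pulse of height $l(1-b)H$ at $j+1$ satisfies (17).

Start from a pulse of height $H$ and make $m$ linear steps. By (18), the amplitude of the last sequence $y_i$ is

$$\tfrac23\beta\, l^mH\,\mathrm ie^{\mathrm i(2m+1)\varphi}$$

times a sixth root of unity. As $(2m+1)\varphi=\psi+\pi/3$, a clipping step can follow. It produces a pulse of height $\sqrt3\,l\cdot\frac23\beta l^mH\cos\psi=\Gamma H$.

Finally, let $z_1$ be the pulse of height $1$ at $0$. Apply the above block of $m+1$ steps $N$ times, followed by at most two delay steps, so that the last sequence $z_n$ is a pulse at $2$. Its height $H_n$ is at least $\Gamma^Nl^2(1-b)^2$. For large $N$ we may thus take $u_{1n}=1/(\omega H_n)\le u$. With this choice the first equation of (17) also holds. $\square$

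### 4.4 Best Parameters

**Theorem 4.4** Let $l,u>0$, $l+u<1$, $\sigma=u/(1-l)$ and $\Omega=\omega I$ with $\omega>0$. If $(\alpha,\omega)=(1,1)$, then $\|z^{(k)}-z^*\|_\infty\le\sigma^k\|z^{(0)}-z^*\|_\infty$ for all $A\in\mathcal C(l,u)$, $q$ and $z^{(0)}$. For every other pair $(\alpha,\omega)$ there are $A\in\mathcal C(l,u)$, $q$ and $z^{(0)}$ such that

$$\limsup_{k\to\infty}\|z^{(k)}-z^*\|^{1/k}>\sigma .$$

*Proof* The first assertion is the classical Gauss–Seidel bound. It follows from

$$\|z^{(k)}-z^*\|_\infty\le l\|z^{(k)}-z^*\|_\infty+u\|z^{(k-1)}-z^*\|_\infty .$$

Let $(\alpha,\omega)\ne(1,1)$. For $\omega\ge2$, use the example of order one in the proof of Theorem 4.2. For $\omega<2$, consider the open set

$$\mathcal O=\big\{\lambda\in\mathbb C:\ |\lambda-1+\omega|<\omega(l|\alpha\lambda+1-\alpha|+u)\big\}.$$

It suffices to find $\lambda\in\mathcal O$ with $\sigma\le|\lambda|<1$. A nearby point of modulus greater than $\sigma$ then satisfies the assumptions of Lemma 4.2.

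If $|1-\omega|\ge\sigma$, take $\lambda=1-\omega$. Otherwise, suppose that $\mathcal O$ does not meet the circle $|\lambda|=\sigma$. The function

$$f(\lambda)=\omega\,\frac{l(\alpha\lambda+1-\alpha)+(1-l)\lambda}{\lambda-1+\omega}$$

is analytic for $|\lambda|\ge\sigma$, including at infinity. On the circle we have $|(1-l)\lambda|=u$, so the triangle inequality gives $|f|\le1$ there. Since $f(1)=1$ and $\sigma<1$, the maximum principle gives $f\equiv1$.

Equality must then hold in the triangle inequality on the whole circle. Hence $(\alpha\lambda+1-\alpha)/\lambda$ is real there, which forces $\alpha=1$. Now $f\equiv1$ gives $\omega=1$, a contradiction. $\square$

## 5 Numerical Examples

The decimal values below are rounded evaluations of the formulas of Section 4.

**Example 5.1** Consider the matrix used in [8] and in [9, Example 5.2],

$$A=\begin{bmatrix}1&0.1&0.3\\0.2&1&0.4\\0.5&0.3&1\end{bmatrix}.$$

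Conditions (1) require $-0.125<\alpha<1.125$, whereas Theorem 4.1 admits every $\alpha$. Table 1 compares the intervals without any scaling.

**Table 1** Upper endpoints of the intervals for $(\omega_1,\omega_2,\omega_3)$

| $\alpha$ | Conditions (1) | Theorem 4.1 a) |
|---|---|---|
| $1/4$ | $(1.429,\ 1.250,\ 1.111)$ | $(1.429,\ 1.333,\ 1.429)$ |
| $1/2$ | $(1.429,\ 1.250,\ 1.111)$ | $(1.429,\ 1.411,\ 1.667)$ |
| $2$ | none | $(1.429,\ 1.000,\ 0.556)$ |

For $\alpha=2$, no choice of $\Omega$ gives $\rho(G)<1$. By Remark 2.1 this would imply $\rho(3|L|+|U|)<1$, but the characteristic polynomial $t^3-0.87t-0.222$ of that matrix is negative at $t=1$.

Next let $\alpha=1/4$ and $\Omega=\omega I$. The condition $\rho(G)<1$ requires $\omega<2/(1+\rho(|L|+|U|))\approx1.254$. Let $\varrho\approx0.4234$ and $x\approx(0.9868,1.1779,1)^T$ be the Perron root and vector of $\frac12|L|+|U|$. After scaling by $E=\operatorname{diag}(x)$, the pairs $(l_i,u_i)$ are approximately

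$$(0,\ 0.4234),\qquad(0.1676,\ 0.3396),\qquad(0.8468,\ 0).$$

Each falls in the first case of the definition of $V$, so $V=\frac12l_i+u_i=\varrho$. Theorem 4.1 b) gives global convergence for

$$0<\omega<\frac2{1+\varrho}\approx1.405 .$$

For this matrix the interval cannot be extended. Since $L,U\le0$, equation (14) holds at the endpoint with $\lambda=-1$ and $y=x$. Thus $z^*+(-1)^kx$ is an orbit whenever $z^*>x$ and $q=-Az^*$.

**Example 5.2** For the class $\mathcal C(1/2,1/3)$, assumption (15) always holds. The exact region for scalar parameters is therefore $\alpha\in\mathbb R$, $0<\omega\le\omega^*$, and it is symmetric about $\alpha=1/2$. Conditions (1) cover this class only for $-1/6<\alpha<7/6$.

**Table 2** Upper endpoints for $\omega$ on $\mathcal C(1/2,1/3)$

| $\alpha$ | $1/2$ | $3/4$ | $1$ | $3/2$ | $3$ |
|---|---|---|---|---|---|
| Conditions (1) | 1.091 | 1.091 | 1.091 | none | none |
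| Exact value $\omega^*$ | 1.431 | 1.263 | 1.091 | 0.857 | 0.519 |

## 6 Conclusions

The majorizer takes absolute values at every sweep and so loses the cancellation between consecutive iterates. Estimating whole error sequences retains it. This gave Theorem 3.1, which contains the intervals of [9] and the condition $\rho(G)<1$, and Theorem 4.1, which provides explicit intervals for every real $\alpha$.

On $\mathcal C(l,u)$ the condition $\omega\le\omega^*(l,u,\alpha)$ is always necessary, and it is sufficient under (15). Exactness here refers to the whole class, and an individual matrix may admit a larger region. On the same class, Gauss–Seidel is the unique best scalar choice for the worst-case convergence factor.

One range is not completely decided, namely $3/2<\omega\le\omega^*$ with $u<1/3$ and $|2\alpha-1|<1/\sqrt5$. Theorem 3.1 still gives sufficient conditions there. Theorem 4.3 shows that in this range the projected method can cycle although the linear iteration converges on the whole class. The exact boundary in this range remains open.

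## References

1. Berman A., Plemmons R. J.: Nonnegative Matrices in the Mathematical Sciences. SIAM, Philadelphia (1994)
2. Cottle R. W., Pang J.-S., Stone R. E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
3. Cryer C. W.: The solution of a quadratic programming problem using systematic overrelaxation. SIAM J. Control 9, 385–392 (1971)
4. Mangasarian O. L.: Solution of symmetric linear complementarity problems by iterative methods. J. Optim. Theory Appl. 22, 465–485 (1977)
5. Ahn B. H.: Solution of nonsymmetric linear complementarity problems by iterative methods. J. Optim. Theory Appl. 33, 175–185 (1981)
6. Hadjidimos A.: Accelerated overrelaxation method. Math. Comput. 32, 149–157 (1978)
7. Li Y., Dai P.: Generalized AOR methods for linear complementarity problem. Appl. Math. Comput. 188, 7–18 (2007)
8. Saberi Najafi H., Edalatpanah S. A.: On the convergence regions of generalized accelerated overrelaxation method for linear complementarity problems. J. Optim. Theory Appl. 156, 859–866 (2013)
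9. Hadjidimos A., Tzoumas M.: On the solution of the linear complementarity problem by the generalized accelerated overrelaxation iterative method. J. Optim. Theory Appl. 165, 545–562 (2015)
10. Hadjidimos A., Tzoumas M.: The solution of the linear complementarity problem by the matrix analogue of the accelerated overrelaxation iterative method. Numer. Algor. 73, 665–684 (2016)
11. Kumar B., Sengar A. K. S., Deepmala: Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review. arXiv:2611.23948 (2026)
12. Cvetković Lj., Herceg D.: Convergence theory for AOR method. J. Comput. Math. 8, 128–134 (1990)
13. Neumaier A., Varga R. S.: Exact convergence and divergence domains for the symmetric successive overrelaxation iterative (SSOR) method applied to H-matrices. Linear Algebra Appl. 58, 261–272 (1984)
14. O'Shea R. P., Younis M. I.: A frequency-time domain stability criterion for sampled-data systems. IEEE Trans. Autom. Control 12, 719–724 (1967)
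15. Zames G., Falb P. L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control 6, 89–108 (1968)
16. Megretski A., Rantzer A.: System analysis via integral quadratic constraints. IEEE Trans. Autom. Control 42, 819–830 (1997)
17. Lessard L., Recht B., Packard A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26, 57–95 (2016)
18. Li M., Lestas I., Nagahara M.: First-order projected algorithms with the same linear convergence rate bounds as their unconstrained counterparts. arXiv:2503.13965 (2025)
19. Zhang J., Carrasco J., Heath W. P.: Duality bounds for discrete-time Zames–Falb multipliers. arXiv:2008.11975 (2020)
20. Seiler P., Carrasco J.: Construction of periodic counterexamples to the discrete-time Kalman conjecture. arXiv:2009.02468 (2020)
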